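\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}

\title{Long-term Forecasting with Dense Networks:\\ Three Hidden Layers Suffice and One Needs Exponential Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
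\maketitle

\begin{abstract}
Dense networks such as TiDE compete with Transformers in long-term forecasting, but the theory offered for TiDE covers only its linear part. We study how much non-linearity a global forecaster needs when each series comes from its own unknown Gaussian linear dynamical system, with $r$ covariates and signal-to-noise ratio at most $\kappa$. We prove that a single ReLU network with three hidden layers and polynomial width comes within a factor $1+\eps$ of the Kalman filter of every such system, whatever its state dimension. With one hidden layer, the logarithm of the necessary and sufficient width is $\min\{r,\sqrt\kappa\}$, up to logarithmic factors. The lower bound allows any weights, any look-back and essentially any activation. It remains exponential when the network may lose a polynomial factor to the Kalman filter.
\end{abstract}

\section{Introduction}

A global forecaster applies one set of weights to many series, each with its own trend, seasonality and response to covariates. Linear maps do surprisingly well in this role \citep{zeng}. \citet{das} showed that their multi-layer perceptron TiDE matches strong Transformers \citep{nie} at much lower cost. They also proved that a linear predictor competes with the best single linear dynamical system (LDS) predictor in a stable class. They left open a rigorous analysis of the non-linear architectures in a simple time-series model, and of how their merits depend on the level of trend and seasonality.

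We give such an analysis for dense networks. We keep the LDS model, but let every series have its own system. The benchmark is the Kalman filter that knows this system and sees the infinite past. No architecture can beat it, and a fixed linear map cannot approach it on all systems. The question is how deep and how wide a network must be to do so.

Our \textit{main contributions} are the following.
\begin{itemize}
\item We construct one network with three hidden layers that is within a factor $1+\eps$ of the benchmark on all systems at once. Its width and look-back are polynomial and do not depend on the state dimension. Its layers fit into the encoder, decoder and temporal decoder of TiDE. Two hidden layers suffice if either the number of covariates or the strength of trend and seasonality is bounded.
\item We prove that one hidden layer with a linear skip connection needs width $\exp(\Omega(\min\{r,\sqrt\kappa\}))$. The hard series consist of a regression on the covariates, a seasonal component and white noise. A construction matches the exponent up to logarithmic factors.
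\item We extend the lower bound to gated units, and show that linear-attention Transformers of any width need logarithmic depth on the same series.
\end{itemize}

\section{Background and Related Work}

Most guarantees for LDS prediction concern an algorithm fitted to one trajectory. Examples are spectral filtering \citep{hazan} and online learning of the Kalman filter \citep{tsiamis,slip}. They do not bound the depth of a fixed network that performs the adaptation. \citet{butera} explain the long contexts of global models by the need to identify the generating process.

The closest result is due to \citet{cole}. They show that linear-attention Transformers of logarithmic depth predict fully observed, symmetric systems without covariates, and that a restricted single layer cannot. We allow a hidden state, complex eigenvalues, covariates and long horizons, and obtain constant depth. Their rate in the context length is sharper than ours.

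Exponential gaps between one and two hidden layers go back to \citet{eldan} and \citet{daniely}. Recent results give constant accuracy on the unit ball \citep{srv}, compact support with unrestricted weights \citep{safran,product}, and radial targets under Gaussian inputs \citep{bortolotto}. These works choose a target function to be hard. Here the only requirement is to forecast well, and the obstruction lies in the space of systems rather than the space of inputs.

Our proofs use several known ideas. The upper bound implements the prediction formula of \citet{kolmogorov} on an estimated spectrum, as in \citet{bhansali}, using the sampling argument of \citet{barron}. The lower bound starts from Gaussian linearization \citep{bussgang}. It then combines symmetrization with Markov's inequality, as in lower bounds on approximate degree \citep{nisan}. That ridge functions do little better than polynomials on radial targets is due to \citet{oskolkov} and \citet{klm}. Lemma~\ref{lem:radial} is a form of this principle with explicit dependence on the dimension.

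\section{Problem Setting}

\subsection{Notation}
The letters $C,c$ denote positive absolute constants, which may change between occurrences. Norms of vectors are Euclidean unless marked otherwise, and $\ii=\sqrt{-1}$. The geometric mean of a positive function on the circle is $\GM(\phi)=\exp\int_0^{2\pi}\log\phi\,\frac{d\omega}{2\pi}$. A ridge function is a function of one linear form.

\subsection{Global Forecasting of Linear Dynamical Systems}

\begin{definition}
A system $\Theta$ generates the stationary solution of
\[
\mathbf h_{t+1}=\mathbf A\mathbf h_t+\mathbf Bx_t+\mathbf e_t,\qquad y_t=\mathbf C\mathbf h_t+\mathbf Dx_t+\xi_t\in\reals .
\]
Here $\mathbf A$ has spectral radius below one, and the covariates $x_t\sim N(0,I_r)$ are i.i.d. The pairs $(\mathbf e_t,\xi_t)$ are i.i.d., centered, Gaussian and independent of the covariates.
\end{definition}

We can write $y_t=\sum_{j\ge0}g_j^\top x_{t-j}+n_t$, where the residual $n$ is stationary, Gaussian and independent of $x$. Put
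\[
c_j=\E[n_0n_j],\qquad f(\omega)=\sum_{j\in\mathbb Z}c_je^{\ii j\omega},\qquad G(\omega)=\sum_{j\ge0}g_je^{\ii j\omega}.
\]

\begin{definition}
For $r\ge0$, $\tau\ge1$ and $2\le\chi\le\kappa$, the class $\cS=\cS(r,\tau,\kappa,\chi)$ contains the systems with
\[
1/\kappa\le f\le f+\|G\|^2\le1,\qquad \max f\le\chi\min f,\qquad \|g_j\|,|c_j|\le e^{1-j/\tau}\quad(j\ge0).
\]
\end{definition}

Thus $\kappa$ bounds the signal-to-noise ratio and $\tau$ the memory. Stochastic trends and seasonality appear as peaks of $f$, and $\chi$ bounds their strength. Taking $\chi=\kappa$ removes that constraint. After rescaling, every system with $\min f>0$ belongs to some such class. The state dimension is unrestricted.

A forecaster $F$ maps $Z=(y_{1:L},x_{1:L+H})$ to $\reals^H$, where $L$ is the look-back and $H$ the horizon. Its error is $\MSE_\Theta(F)=\frac1H\E\|y_{L+1:L+H}-F(Z)\|^2$. The Kalman forecast is
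\[
\Phi_h^*=\E_\Theta[\,y_{L+h}\mid (y_t)_{t\le L},\ (x_t)_{t\le L+H}\,],\qquad 1\le h\le H,
\]
and its error is $\MSE^*_\Theta$. We study the ratio $\cR_\Theta(F)=\MSE_\Theta(F)/\MSE_\Theta^*\ge1$.

\section{Model}\label{sec:model}

The upper bounds use ordinary ReLU networks, whose width is the size of the largest hidden layer. The lower bound holds for a broader class.

{\bf Shallow Forecasters.} A shallow forecaster of width $W$ is a map
\begin{equation}\label{eq:shallow}
F(Z)=\mathbf MZ+v_0+\sum_{j=1}^Wv_j\,\sigma_j(w_j^\top Z),\qquad v_j\in\reals^H .
\end{equation}
Each $\sigma_j$ is measurable and of at most exponential growth. There is no bound on the weights or on the growth constants. This includes one TiDE residual block without layer normalization.

We next describe the computation that our deep networks approximate. It has integer parameters $M\ge H$ and $N\ge m=2M+1$. Only the last $N^2$ steps of the look-back are used, so we take $L=N^2$. Let $\omega_k=2\pi k/m$. The indices $k,p,p'$ range over $0,\dots,m-1$.

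\subsection{Encoding}
Split the look-back into $N$ consecutive blocks $I_1,\dots,I_N$ of length $N$, and set
\[
d_{lk}=N^{-1/2}\sum_{t\in I_l}\binom{x_t}{y_t}e^{\ii t\omega_k},\qquad \hat S_k=\frac1N\sum_{l=1}^Nd_{lk}d_{lk}^* .
\]
Let $\hat G_k^\top$ be the $(y,x)$ block of $\hat S_k$. Define
\[
\hat f_k=(\hat S_k)_{yy}-\|\hat G_k\|^2,\qquad
\hat g_j=\re\frac1m\sum_k\hat G_ke^{-\ii j\omega_k},\qquad
\hat n_t=y_t-\sum_{j=0}^M\hat g_j^\top x_{t-j}.
\]
The encoding consists of the $\hat f_k$ together with
\[
P_h=\sum_{j=0}^M\hat g_j^\top x_{L+h-j},\qquad
P_{hpp'}=\frac1{m^2}\sum_{j=0}^M\sum_{l=0}^je^{-\ii(h+l)\omega_p-\ii(j-l)\omega_{p'}}\,\hat n_{L-j}.
\]
All of these are polynomials of degree at most four in $Z$.

\subsection{Decoding}
{\bf Dense Decoder.} This step computes $\lambda_k\approx\log\hat f_k$ and copies the rest of the encoding.

{\bf Temporal Decoder.} The forecast for step $h$ is
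\begin{equation}\label{eq:Phi}
\Phi_h(\lambda)=P_h+\re\sum_{p,p'}P_{hpp'}\,e^{\Lambda_p-\Lambda_{p'}},\qquad
\Lambda_p=\frac1m\sum_k\lambda_k\Big(\frac12+\sum_{j=1}^Me^{\ii j(\omega_p-\omega_k)}\Big).
\end{equation}
Summing the geometric series gives three properties of the linear form $\Lambda_p$. Its real part is $\lambda_p/2$. The moduli of its coefficients sum to $O(\log m)$. Finally, $\Lambda_p-\Lambda_{p'}$ does not change when a constant is added to all the $\lambda_k$.

\section{Theoretical Results}

\subsection{Sufficient Width}
For $0<\eps\le1$, let $\Pi=(r+2)\tau\kappa H/\eps$.

\begin{theorem}[One network for all systems]\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $L\ge\Pi^C$. For each $\ell\in\{1,2,3\}$, some ReLU network $F$ with $\ell$ hidden layers and width at most $W_\ell$ satisfies $\sup_{\Theta\in\cS}\cR_\Theta(F)\le1+\eps$, where
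\[
W_3=\Pi^C,\qquad W_2=\Pi^{C\min\{r+1,\,\log\chi\}},\qquad W_1=\exp\big(C\min\{r+1,\sqrt\kappa\}\log^4\Pi\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\ell=3$, each step of Section~\ref{sec:model} takes one hidden layer. The last step applies the same function at every $h$, as the temporal decoder of TiDE does. The network is therefore a TiDE model with one encoder block and one decoder block, with normalization off and the identity as feature projection.

\subsection{Necessary Width}

\begin{theorem}[One hidden layer needs exponential width]\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $R\ge2$ and $q=\min\{r,\lfloor\sqrt\kappa/R^C\rfloor\}$. Assume that $q\ge C\log R$, $\tau\ge CH\log R$ and $\chi\ge R^C$. Then there is a distribution $\cD$ on $\cS$ such that, for every look-back $L$, every shallow forecaster with
\[
\E_{\Theta\sim\cD}\,\cR_\Theta(F)\le R
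\]
has width at least $2^{q/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When $\kappa=\chi=r^3$, for example, even a ratio of $r^c$ requires width $2^{r/3}$. The reason is that the right filter depends on how much noise remains after the covariates are regressed out. A shallow network cannot react sharply to that quantity. Taking $R=2$ and comparing the two theorems gives the following.

\begin{corollary}
Suppose that $\tau/H$, $\chi$ and $\min\{r,\sqrt\kappa\}$ are at least $C$, and that $L\ge\Pi^C$. The least width $W$ of a shallow forecaster with $\sup_{\cS}\cR_\Theta\le1+\eps$ satisfies
\[
c\min\{r,\sqrt\kappa\}\le\log W\le C\min\{r,\sqrt\kappa\}\log^4\Pi .
\]
For constant $\chi$, two hidden layers of polynomial width reach the same accuracy.
\end{corollary}

The effect does not depend on a special seasonal pattern. Appendix~\ref{app:lower} shows that every non-white component with a positive spectral density forces exponential width for some fixed ratio above one. This includes a one-dimensional state with $\mathbf A=1/2$.

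\subsection{Other Architectures}

\begin{corollary}\label{cor:other}
In the setting of Theorem~\ref{thm:lower}, suppose that $\E_\cD\cR_\Theta(F)\le R$.
\begin{enumerate}
\item[(a)] If $F$ is an affine map plus $W$ measurable functions of at most exponential growth, each depending on at most $\sqrt q/8$ linear forms in $Z$, then $W\ge2^{q/6}$.
\item[(b)] If $F$ is a polynomial, its degree exceeds $4q$.
\end{enumerate}
\end{corollary}

Part (a) covers gated and maxout units. A linear-attention block as in \citet{cole} is a cubic map, so by (b) more than $\log_3(4q)$ such blocks are needed at any width.

\section{Conclusion}
Three dense hidden layers forecast every stable Gaussian LDS of our class almost as well as its own Kalman filter. At the look-backs of Theorem~\ref{thm:upper}, attention can therefore improve the error by at most a factor $1+\eps$. Depth is exponentially valuable when many covariates explain most of the variance. With a bounded number of covariates, one hidden layer of quasi-polynomial width is enough.

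Our results concern representation and say nothing about training. The polynomial exponents are large and have not been optimized. We assume white covariates, exclude exact unit roots, and prove no lower bound for softmax attention. It remains open whether two hidden layers of polynomial width suffice when both $r$ and $\chi$ are large.

\appendix

\section{Analysis of Shallow Forecasters}\label{app:lower}

\subsection{A Lower Bound for Any Trend or Seasonal Component}

A filter is a matrix $a\in\reals^{H\times L}$, with norm $\|a\|^2=\frac1H\sum_{h,t}a_{ht}^2$. Its error on a stationary series with spectral density $f$ is
\[
E_f(a)=\frac1H\sum_{h=1}^H\int_0^{2\pi}\Big|e^{\ii(L+h)\omega}-\sum_{t=1}^La_{ht}e^{\ii t\omega}\Big|^2f(\omega)\frac{d\omega}{2\pi}.
\]
Let $E_f^*=\inf_{L,a}E_f(a)$ and $Q_f=E_f/E_f^*$. A system with residual density $f$ has $\MSE^*_\Theta=E_f^*$. The function $Q_f$ is convex, and for white noise $Q_1(a)=1+\|a\|^2$. Since $E_f$ is linear and monotone in $f$, for constants $v>0$ and $b\ge1$ we have
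\begin{equation}\label{eq:compare}
v\tilde f\le f\le b\,v\tilde f\quad\Longrightarrow\quad Q_f\ge Q_{\tilde f}/b .
\end{equation}

Let $s$ be the output of a system without covariates, with spectral density $1\le\phi\le\chi_0$. Define
\[
J=\inf_{L,a}\tfrac12\big(Q_\phi(a)+Q_1(a)\big).
\]
This is the price of using one filter for both $s$ and white noise. The choice $a=0$ gives $1\le J\le\chi_0$.

Fix $2\le q\le r$ and $0<\nu\le1$, and put $\delta=\nu^2/(2000\chi_0^2q^2)$. For $\beta$ in the unit ball of $\reals^q$, padded with zeros to length $r$, consider the system
\begin{equation}\label{eq:hard}
y_t=\beta^\top x_t+\sqrt\delta\,s_t+\sqrt u\,\xi_t,\qquad u=1-\|\beta\|^2 .
\end{equation}
Here $\xi$ is standard Gaussian white noise, and $x,s,\xi$ are independent. The residual density is $f_\beta=u+\delta\phi$. We write $\cR_\beta$ for the ratio on this system.

\begin{proposition}\label{prop:general}
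There is a distribution of $\beta$ under which, for every $L$, every shallow forecaster of width $W\le\delta^32^{q/2}$ satisfies
\[
\E\,\cR_\beta(F)\ge\frac12+\frac{J}{2(1+\nu)^3}.
\]
\end{proposition}

The argument has three steps. We first replace the network by a filter that is a sum of ridge functions of $\beta$. We then show that the average of this filter over the directions of $\beta$ is nearly a polynomial in $u$. Last, we show that this polynomial changes too slowly near $u=0$.

\begin{lemma}[The effective filter]\label{lem:linear}
For a shallow forecaster of width $W$ there is a filter $a(\beta)$ with $\cR_\beta(F)\ge Q_{f_\beta}(a(\beta))$. Each of its entries is a constant plus $W$ continuous ridge functions on the closed ball.
\end{lemma}

\begin{proof}
The covariance $\Sigma_\beta$ of $Z$ is positive definite because $f_\beta\ge\delta$. It is also \emph{affine} in $\beta$. Indeed, the covariates have identity covariance, $\E[y_tx_{t'}]=\beta\,1_{t=t'}$, and $\mathrm{Cov}(y_{1:L})=I+\delta\,\mathrm{Cov}(s_{1:L})$ does not involve $\beta$.

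We may assume that $w_j\ne0$ in \eqref{eq:shallow}. Every linear form in $Z$ is a multiple of $w_j^\top Z$ plus a centered variable independent of it. Hence the $L^2$ projection of $\sigma_j(w_j^\top Z)$ onto linear forms is
\[
\gamma_j(w_j^\top\Sigma_\beta w_j)\,w_j^\top Z,\qquad \gamma_j(v)=\frac1v\int t\,\sigma_j(t)\frac{e^{-t^2/2v}}{\sqrt{2\pi v}}\,dt .
\]
The function $\gamma_j$ is continuous on $(0,\infty)$. Let $F_{\rm lin}$ be the projection of $F$, and let $a(\beta)$ be its matrix of coefficients on $y_{1:L}$. This matrix has the stated form.

The conditional mean of the future given $Z$ is linear. So $F-F_{\rm lin}$ is orthogonal to the error of $F_{\rm lin}$, and $\MSE(F)\ge\MSE(F_{\rm lin})$. The error of $F_{\rm lin}$ is $n_{L+1:L+H}-a(\beta)n_{1:L}$ plus a linear function of $x$, which is independent of $n$. Thus $\MSE(F_{\rm lin})\ge E_{f_\beta}(a(\beta))$.
\end{proof}

Let $\bar a(u)$ be the average of $a(\beta)$ over the sphere $\|\beta\|^2=1-u$.

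\begin{lemma}[Radial averages]\label{lem:radial}
Suppose that each entry of $a$ is a constant plus $W$ continuous ridge functions. There is a matrix-valued polynomial $p$ of degree less than $q$ such that, for $\beta$ uniform on the ball,
\[
\E\|\bar a(u)-p(u)\|^2\le W\,2^{1-q}\,\E\|a(\beta)\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat one entry. Let $U_n$ be the Gegenbauer polynomial $C_n^{q/2}$. These polynomials form an orthogonal basis for the law of $w^\top\beta$ when $\|w\|=1$. We use two classical identities for unit vectors $w,w'$ \citep[see][]{petrushev}:
\begin{equation}\label{eq:gegen}
\E[U_n(w^\top\beta)U_{n'}(w'^\top\beta)]=1_{n=n'}\,\alpha_nU_n(w^\top w'),\qquad U_{2k}(w^\top w')=\sum_{l=0}^kY_{2l}(w,w').
\end{equation}
Here $\alpha_n>0$, and $Y_l$ is the reproducing kernel of the spherical harmonics of degree $l$ under the uniform probability measure. Each $Y_l$ is positive semidefinite, $Y_0=1$, and the others have mean zero.

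Expanding the ridge functions gives an orthogonal decomposition $a=\sum_na_n$. The term $a_0$ is constant, and $a_n=\sum_{j\le W}b_{jn}U_n(w_j^\top\beta)$ for $n\ge1$, with unit vectors $w_j$. The radial average of $a_n$ is $\bar a_n=(\sum_jb_{jn})\,\E_wU_n(w^\top\beta)$, with $w$ uniform on the sphere. It vanishes for odd $n$, and for $n=2k$ it is a polynomial of degree at most $k$ in $u$. By \eqref{eq:gegen} the $\bar a_n$ are orthogonal. Writing $b_j=b_{j,2k}$, we also get
\[
\E\,\bar a_{2k}^2=\alpha_{2k}\Big(\sum_jb_j\Big)^2,\qquad \E\,a_{2k}^2=\alpha_{2k}\sum_{i,j}b_ib_jU_{2k}(w_i^\top w_j).
\]
The symmetric matrix $T=\sum_jb_jw_j^{\otimes k}(w_j^{\otimes k})^\top$ has rank at most $W$, so
\begin{equation}\label{eq:rank}
\Big(\sum_jb_j\Big)^2=(\operatorname{tr}T)^2\le W\|T\|_F^2=W\sum_{i,j}b_ib_j(w_i^\top w_j)^{2k}.
\end{equation}
By the Funk--Hecke formula, the kernel $(w^\top w')^{2k}$ is a combination of $Y_0,Y_2,\dots,Y_{2k}$ whose coefficients are its eigenvalues. The kernel is nonnegative, so these are at most its row average
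\[
\mu_k=\E_w(w^\top w')^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{2i+q}.
\]
With \eqref{eq:gegen} and \eqref{eq:rank}, this gives $\E\,\bar a_{2k}^2\le W\mu_k\,\E\,a_{2k}^2$.

The sequence $\mu_k$ decreases. The function $i\mapsto\log\frac{2i+1}{2i+q}$ is concave, so $\mu_q\le(q/(2q-1))^q\le2^{1-q}$. Take $p=\sum_{k<q}\bar a_{2k}$ and sum over $k\ge q$.
\end{proof}

\begin{lemma}[Slow variation]\label{lem:markov}
There is a probability density $\varpi\le2(q+1)^2$ on $[0,\frac12]$ such that every matrix-valued polynomial $p$ of degree at most $q$ satisfies
\[
\|p(u)-p(0)\|\le80q^2u\,\|p\|_{L^2(\varpi)}\qquad\text{for }0\le u\le1/(8q^2).
\]
\end{lemma}

\begin{proof}
Let $K(v)=(q+1)^{-2}\sum_{j=0}^q(2j+1)\mathcal L_j(1-2v)$, where the $\mathcal L_j$ are the Legendre polynomials. Then $K(0)=1$, $|K|\le1$ on $[0,1]$, and $\int_0^1K^2=(q+1)^{-2}$. Set $\varpi(u)=2(q+1)^2K(2u)^2$, $A=\|p\|_{L^2(\varpi)}$ and $P(v)=K(v)p(v/2)$.

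A polynomial of degree at most $n$ on $[0,1]$ satisfies $\|P\|_\infty\le(n+1)\|P\|_{L^2}$, by its Legendre expansion. It also satisfies Markov's inequality $\|P'\|_\infty\le2n^2\|P\|_\infty$. Both extend to matrix values by taking inner products. Hence $\|P\|_\infty\le2A$, $\|P'\|_\infty\le16q^2A$ and $|K'|\le2q^2$. It follows that
\[
K(v)\big(p(v/2)-p(0)\big)=P(v)-P(0)+(1-K(v))P(0)
\]
has norm at most $20q^2vA$. Finally, $K(v)\ge\frac12$ for $v\le1/(4q^2)$. Put $v=2u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We take the equal mixture of four rotation-invariant distributions:
\begin{itemize}
\item under $\cD_0$, $\beta$ is uniform on the ball;
\item under $\cD_1$, $u$ is uniform on $[0,\nu\delta]$;
\item under $\cD_2$, $u$ is uniform on $[\chi_0\delta/\nu,\,2\chi_0\delta/\nu]$;
\item under $\cD_3$, $u$ has density $\varpi$.
\end{itemize}
Let $\rho_i=\E_{\cD_i}\cR_\beta(F)\ge1$. The claimed bound is at most $\chi_0$, so we may assume that every $\rho_i\le4\chi_0$. Since $u+\delta\le f_\beta\le\chi_0(u+\delta)$, Lemma~\ref{lem:linear} and \eqref{eq:compare} give $\E_{\cD_i}\|a\|^2\le4\chi_0^2$.

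Let $p$ be given by Lemma~\ref{lem:radial}. Under $\cD_0$ the density of $u$ is $\frac q2(1-u)^{q/2-1}$, which is at least $2^{1-q/2}$ on $[0,\frac12]$. The other three densities are supported in this interval and are at most $1/(\nu\delta)$. Therefore
\[
\E_{\cD_i}\|\bar a-p\|^2\le\frac{4\chi_0^2\,W2^{-q/2}}{\nu\delta}\le\frac{\nu^2}{16},\qquad i=1,2,3 .
\]
In particular, $\|p\|_{L^2(\varpi)}\le2\chi_0+\nu/4\le3\chi_0$. On the supports of $\cD_1$ and $\cD_2$ we have $u\le2\chi_0\delta/\nu\le1/(8q^2)$. There Lemma~\ref{lem:markov} gives
\[
\|p(u)-p(0)\|\le480q^2\chi_0^2\delta/\nu\le\nu/4 .
\]
The mean filters $a^{(i)}=\E_{\cD_i}a$, for $i=1,2$, are thus within $\nu/2$ of $p(0)$, and so within $\nu$ of each other. Since $\sqrt{Q_1}$ is $1$-Lipschitz and at least one,
\[
Q_1(a^{(1)})\le(1+\nu)^2Q_1(a^{(2)}).
\]
Under $\cD_1$ we have $\delta\phi\le f_\beta\le(1+\nu)\delta\phi$. Under $\cD_2$ we have $u\le f_\beta\le(1+\nu)u$. Lemma~\ref{lem:linear}, \eqref{eq:compare} and Jensen's inequality now give
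\[
\rho_1+\rho_2\ge\frac{Q_\phi(a^{(1)})+Q_1(a^{(2)})}{1+\nu}\ge\frac{Q_\phi(a^{(1)})+Q_1(a^{(1)})}{(1+\nu)^3}\ge\frac{2J}{(1+\nu)^3}.
\]
Add $\rho_0+\rho_3\ge2$ and divide by four.
\end{proof}

{\bf Arbitrary Components.} If $s$ is not white, then $Q_\phi(0)>1$. The function $\sqrt{Q_\phi}$ is $\sqrt{\chi_0}$-Lipschitz for every $L$, and $Q_1$ is near one only for small filters. Hence $J>1$. For a small fixed $\nu$, the proposition gives a fixed ratio above one at all widths up to $c_{s,H}\,2^{q/2}/q^6$, where $c_{s,H}>0$ depends only on $s$ and $H$.

\subsection{Proofs of the Main Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu=1$ and $k=\lceil9\log(32R)\rceil$. Let $s$ be the seasonal moving average with density $\phi(\omega)=|2+e^{\ii H\omega}|^{2k}$. It is the output of an LDS whose state is a shift register, and we can take $\chi_0=9^k=R^{O(1)}$.

A series with density $f(\omega)=f_0(H\omega)$ consists of $H$ independent interleaved series with density $f_0$. Each step of the horizon is a one-step forecast for one of them. The Kolmogorov--Szeg\H{o} formula therefore gives $E_f^*=\GM(f_0)$. Thus $E^*_\phi=4^k$ and $\frac12(Q_\phi+Q_1)=E_{(1+4^{-k}\phi)/2}$. A second application gives
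\[
J=\tfrac12\GM\big(1+|1+e^{\ii\omega}/2|^{2k}\big)\ge\tfrac12(5/4)^{k/2}\ge\tfrac12e^{k/9}\ge16R,
\]
because $|1+e^{\ii\omega}/2|^2\ge5/4$ on half of the circle. By Proposition~\ref{prop:general}, the expected ratio exceeds $R$ whenever $W\le\delta^32^{q/2}$. For $q\ge C\log R$ this threshold is at least $2^{q/3}$.

It remains to place the systems in $\cS$. Divide $y$ by $\sqrt2$, which does not change the ratios attainable at a given width. Then $f+\|G\|^2=(1+\delta\phi)/2\le1$. Also $f\ge\delta/2\ge1/\kappa$, since $q\le\sqrt\kappa/(64\chi_0)$ for large $C$. The ratio $\max f/\min f$ is at most $\chi_0\le\chi$. Finally, $\|g_j\|$ and $|c_j|$ are at most one and vanish for $j>kH$, and $kH\le\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
(a) Consider a unit that depends on $d$ linearly independent forms. As in Lemma~\ref{lem:linear}, its projection lies in their span, with coefficients that are continuous in their covariance matrix. Its contribution to $a(\beta)$ is thus a continuous function of at most $d(d+1)/2\le d':=\lfloor q/50\rfloor$ linear forms in $\beta$. By polynomial approximation, it is a uniform limit of sums of ridge functions with directions in their span.

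For such sums, the matrix $T$ in \eqref{eq:rank} has rank at most $W\binom{k+d'-1}{k}$. The product $\binom{k+d'-1}{k}\mu_k$ is non-increasing in $k$ because $2d'\le q$. At $k=q$ the binomial coefficient is at most $(51e)^{q/50}\le2^{q/7}$. Hence Lemma~\ref{lem:radial} holds with $W2^{q/7}$ in place of $W$. It passes to uniform limits, since $p$ is an orthogonal projection of $a$. The rest of the proof is unchanged and gives $W2^{q/7}\ge2^{q/3}$.

(b) Let $F$ have degree $D\le4q$. Gaussian integration by parts gives $F_{\rm lin}(Z)=\E[\nabla F]\,Z$. By Wick's formula, $\E\nabla F$ is a polynomial of degree less than $2q$ in $\Sigma_\beta$, and hence in $\beta$. So $\bar a$ is a polynomial of degree less than $q$ in $u$. The proof of Proposition~\ref{prop:general} applies with $p=\bar a$, and the expected ratio exceeds $R$.
\end{proof}

\section{Analysis of the Dense Forecaster}\label{app:upper}

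We first show that \eqref{eq:Phi} is close to the Kalman forecast when its inputs are accurate. Next we show that the encoding is accurate with high probability. We then turn the formulas into ReLU layers.

We write $\poly$ for a quantity bounded by a fixed power of $\Pi$. The parameters $M$, $N$ and $\Omega$ (introduced below) are chosen in this order as large fixed powers of $\Pi$, rounded up. Set $\eta=m^{-5}$ and $\eps_0=\frac13\sqrt{\eps/\kappa}$. All bounds are uniform over $\Theta\in\cS$.

\subsection{Approximating the Kalman Forecast}

\begin{proposition}\label{prop:kolm}
Let $M$ be a large enough power of $\Pi$. Suppose that, on an event $\cE$, the estimates $\hat g_j$ and a random vector $\lambda\in\reals^m$ satisfy
\begin{equation}\label{eq:accurate}
\|\hat g_j-g_j\|\le\eta\quad(0\le j\le M),\qquad|\lambda_k-\log f(\omega_k)|\le\eta\quad(0\le k<m).
\end{equation}
Then $\|1_\cE(\Phi_h(\lambda)-\Phi_h^*)\|_{L^2}\le\eps_0$ for every $h\le H$.
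\end{proposition}

\begin{proof}
In this proof, $\poly$ does not depend on $M$. Let $b_j$ be the Fourier coefficients of $\log f$, and define
\[
\Lambda^*(z)=\frac{b_0}2+\sum_{j\ge1}b_jz^j,\qquad e^{\Lambda^*(z)}=\sum_{j\ge0}\psi_jz^j,\qquad e^{-\Lambda^*(z)}=\sum_{j\ge0}\pi_jz^j .
\]
By Kolmogorov's factorization, the filter $\pi$ maps $n$ to its normalized innovations and $\psi$ maps them back. Hence
\[
\Phi^*_h=\sum_{j\ge0}g_j^\top x_{L+h-j}+\sum_{j\ge0}a^*_{hj}n_{L-j},\qquad a_{hj}^*=\sum_{l=0}^j\psi_{h+l}\pi_{j-l}.
\]

{\bf Decay.} The density $f$ is analytic on $|\operatorname{Im}\omega|\le1/(2\tau)$, with $|f'|\le C\tau^2$. On a strip of half-width $\rho_0=c/(\tau^2\kappa)$ we thus have $\re f\ge1/(2\kappa)$ and $|f|\le2$. This gives $|b_j|\le C\log(2\kappa)e^{-\rho_0|j|}$, so the derivative of $\Lambda^*$ is at most $\poly$ on $|z|\le e^{\rho_0/2}$. On the unit circle $\re\Lambda^*=\frac12\log f$. Hence for some $1/\poly\le\rho\le\rho_0/2$ we have $|e^{\pm\Lambda^*}|\le e\sqrt\kappa$ on $|z|=e^\rho$. With Cauchy's estimate we obtain
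\[
|b_j|,\ |\psi_j|,\ |\pi_j|,\ \|g_j\|\le\poly\cdot e^{-\rho j},\qquad|a^*_{hj}|\le\poly\cdot(j+1)e^{-\rho j}.
\]
Choose $M$ so large that the tail of each of these sequences beyond $M$ sums to at most $\eta/2$.

{\bf Discretization.} The $j$-th discrete Fourier coefficient on our grid is the sum of the true coefficients with index congruent to $j$ modulo $m$. On $\cE$ this gives
\[
|\Lambda_p-\Lambda^*(e^{\ii\omega_p})|\le C\eta\log m\le m^{-4}.
\]
For $0\le j<m$, the numbers $\frac1m\sum_pe^{\pm\Lambda_p}e^{-\ii j\omega_p}$ are therefore within $\poly\cdot m^{-4}$ of $\psi_j$ and $\pi_j$ respectively. Substitute them in $a^*_{hj}$ for $j\le M$, which is possible because $H+M<m$, and call the real part $a_{hj}$. Then $|a_{hj}-a^*_{hj}|\le\poly\cdot m^{-3}$. By \eqref{eq:Phi}, $\Phi_h(\lambda)=P_h+\sum_{j\le M}a_{hj}\hat n_{L-j}$, and so
\begin{align*}
\Phi_h(\lambda)-\Phi_h^*={}&\Big(P_h-\sum_{j\ge0}g_j^\top x_{L+h-j}\Big)+\sum_{j\le M}(a_{hj}-a^*_{hj})\hat n_{L-j}\\
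&+\sum_{j\le M}a^*_{hj}(\hat n_{L-j}-n_{L-j})-\sum_{j>M}a^*_{hj}n_{L-j}.
\end{align*}
Restricted to $\cE$, the first term and each $\hat n_t-n_t$ have $L^2$ norm at most $m\eta\sqrt r+\eta$. Also $\|n_t\|_{L^2}\le1$ and $\sum_j|a_{hj}^*|\le\poly$. The total is at most $\poly\cdot m^{-2}$, which is below $\eps_0$ for large $M$.
\end{proof}

\subsection{Accuracy of the Encoding}
The spectral density matrix of $(x_t,y_t)$ is
\[
S=\begin{pmatrix}I&\overline G\\G^\top&f+\|G\|^2\end{pmatrix}\preceq2I .
\]
From now on, $\cE$ is the event that $\|Z\|_\infty\le N$ and $\|\hat S_k-S(\omega_k)\|_{\rm op}\le N^{-1/5}$ for all $k$.

\begin{lemma}\label{lem:est}
If $N$ is a large enough power of $\Pi$, then $\Pr(\cE^c)\le e^{-N^{1/3}}$. On $\cE$ we have $\|\hat g_j-g_j\|\le\eta$ for $j\le M$, and $|\log\hat f_k-\log f(\omega_k)|\le\eta/4$ for all $k$.
\end{lemma}

\begin{proof}
The lag-$j$ covariance $\Gamma_j$ of $(x_t,y_t)$ has entries at most $C\tau e^{-|j|/\tau}$ in modulus. We have $\E\hat S_k=\sum_{|j|<N}(1-|j|/N)\Gamma_je^{\ii j\omega_k}$, so each entry has bias at most $C\tau^3/N$.

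The real and imaginary parts of each entry are forms $Z^\top AZ$ with $\|A\|_{\rm op}\le1/N$ and $\|A\|_F^2\le1/N$. Since $\mathrm{Cov}(Z)\preceq2I$, the Hanson--Wright inequality \citep{rv} bounds the probability of a deviation $t\le1$ by $2e^{-cNt^2}$. Take $t=N^{-1/4}$ and a union bound over entries and frequencies. Adding the Gaussian tail bound for $\|Z\|_\infty$ proves the first claim.

On $\cE$ we have $|\hat f_k-f(\omega_k)|\le4N^{-1/5}$ and $\|\hat g_j-g_j\|\le N^{-1/5}+\sum_{l>M}\|g_l\|$. The last sum is at most $\eta/2$, and $f\ge1/\kappa$. This gives the second claim.
\end{proof}

\subsection{From Formulas to Layers}

Say that a function has \emph{cost} at most $V$ on a set $X\subset\reals^n$ if it agrees on $X$ with $\int e^{\ii w^\top z}d\mu(w)$ for a complex measure $\mu$ such that
\[
\int(1+\|w\|_1/\Omega)\,d|\mu|(w)\le V .
\]
Cost is subadditive, including under integrals, and it is submultiplicative. In particular, if $\varphi$ has cost $V$ then $e^\varphi$ has cost at most $e^V$.

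\begin{lemma}\label{lem:barron}
Let a real function have cost at most $V\ge1$ on $X\subset[-B,B]^n$, where $B\ge1$. For $0<t\le1$, a ReLU network with one hidden layer of width $(2nBV\Omega/t)^C$ approximates it within $t$ on $X$ and is bounded by $V$ on all of $\reals^n$.
\end{lemma}

\begin{proof}
Discard the frequencies with $\|w\|_1>\Omega'=4V\Omega/t$, at an error of at most $t/4$. The real part of the remainder is $V'\,\E\cos(w^\top z+b)$ for some $V'\le V$ and a random pair $(w,b)$. Each cosine is $\Omega'$-Lipschitz for $\|\cdot\|_\infty$. Apply Hoeffding's inequality on a grid of mesh $t/(8V\Omega')$. It shows that some average of $O(nV^2t^{-2}\log(BV\Omega'/t))$ samples has uniform error at most $t/2$. Replace each cosine by its piecewise linear interpolant of mesh $t/(4V)$ on the range of its argument, extended by constants.
\end{proof}

We take $\Omega$ larger than all the dilation factors and Gaussian first moments that occur below. Then each dilate that we use of a fixed smooth, compactly supported function has cost $O(1)$. We need three further bounds.
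\begin{enumerate}
\item[(i)] A coordinate has cost $O(B)$ on $[-B,B]$, because it agrees there with $B\zeta(z/B)$ for a fixed such function $\zeta$. Hence every entry of the encoding has cost $\poly$ on $\|Z\|_\infty\le N$.
\item[(ii)] If $v\ge1/\poly$ and $2\le K\le\poly$, then $\log(\theta/v)$ has cost $O(\log K)$ on $[v/K,vK]$. To see this, fix a smooth $\varphi$ equal to $\log|\theta|$ for $|\theta|\ge1$. The function $\zeta(\theta)=\varphi(2\theta)-\varphi(\theta)-\log2$ has compact support. On $[2^{-n},1]$ we have $\log\theta=\varphi(\theta)+\sum_{j=0}^{n-1}\zeta(2^j\theta)$, and every term has cost $O(1)$. Now rescale.
\item[(iii)] If $\mathcal Q$ is a positive semidefinite quadratic form with coefficients at most $\poly$, then $e^{-\mathcal Q}$ has cost at most $2$. It is the characteristic function of a Gaussian measure.
\end{enumerate}

\begin{lemma}[Logarithms in one layer]\label{lem:log}
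For each $k$ there is a real function $\lambda_k(Z)$, not depending on $\Theta$, with $|\lambda_k-\log f(\omega_k)|\le\eta/2$ on $\cE$. Its cost on $\|Z\|_\infty\le N$ is at most
\[
V_0=\Pi^{O(\min\{r+1,\ \sqrt\kappa\log\Pi\})}.
\]
\end{lemma}

\begin{proof}
We give two constructions. The Chebyshev coefficients of the logarithm on $[1/(2\kappa),2]$ have modulus $2\varrho^j/j$ for $j\ge1$, where $\varrho=(2\sqrt\kappa-1)/(2\sqrt\kappa+1)$. Truncation at degree $D=O(\sqrt\kappa\log\Pi)$ gives error $\eta/4$ and monomial coefficients $e^{O(D)}$. Composing with $\hat f_k$ gives cost $\Pi^{O(D)}$ by (i), and the required accuracy by Lemma~\ref{lem:est}.

For the second construction, write $f=f(\omega_k)$ and $G=G(\omega_k)$. For $w\in\mathbb C^r$ let
\[
\mathcal Q_w(Z)=\frac1N\sum_l\big|(d_{lk})_y-w^\top(d_{lk})_x\big|^2 .
\]
On $\cE$ this form is within $N^{-1/5}(1+\|w\|^2)$ of $f+\|G-w\|^2$. We use the identities
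\[
\log f=\int_0^\infty(e^{-t}-e^{-tf})\frac{dt}t,\qquad e^{-tf}=(t/\pi)^r\int_{\mathbb C^r}e^{-t(f+\|G-w\|^2)}dw,
\]
and define
\[
\lambda_k(Z)=\int_{1/T}^T\Big(e^{-t}-(t/\pi)^r\int_{\|w\|\le T'}e^{-t\mathcal Q_w(Z)}dw\Big)\frac{dt}t .
\]
With $T=8\kappa/\eta$, restricting $t$ causes an error of at most $(1+\kappa)/T\le\eta/4$. Restricting $w$ changes the value $e^{-tf}$ by at most $rT/(T'-1)^2$, by Chebyshev's inequality. Substituting $\mathcal Q_w$ changes it by a factor between $\exp(\pm TN^{-1/5}(1+T'^2))$. Choose $T'$ and then $N$ as large powers of $\Pi$, so that these two errors integrate to at most $\eta/4$. By (iii), the cost is at most $2\log T\cdot(1+2(TT'^2)^r)=\Pi^{O(r+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We build the layers with Lemma~\ref{lem:barron}, at inverse polynomial accuracy, and merge consecutive affine maps. Each construction will produce a vector $\lambda$ such that \eqref{eq:accurate} and $|F_h-\Phi_h(\lambda)|\le\eps_0$ hold on $\cE$. For such $\lambda$ we have $|\lambda_k|\le\log(2\kappa)$ and $|e^{\Lambda_p-\Lambda_{p'}}|\le2\sqrt\kappa$. Inverse polynomial accuracy in $P_h$ and $P_{hpp'}$ is therefore sufficient.

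{\bf Three Hidden Layers.} By (i), the first layer computes the encoding. On $\cE$, its values $\theta_k$ for the $\hat f_k$ can be made to satisfy $|\log\theta_k-\log f(\omega_k)|\le\eta/2$. By (ii), the second layer computes $\lambda_k$ within $\eta/2$ of $\log\theta_k$. It copies each remaining real entry with two ReLUs. The third layer evaluates \eqref{eq:Phi}. Here $e^{\Lambda_p-\Lambda_{p'}}$ is the product of $e^{(\lambda_p-\lambda_{p'})/2}$, of cost $e^{O(\log\kappa)}$, and a single Fourier character, of cost at most two. All costs, and so all widths, are polynomial.

{\bf Two Hidden Layers.} For the bound in terms of $r$, let the first layer compute the $P$'s and, within $\eta/2$, the functions of Lemma~\ref{lem:log}. The second layer is the last layer above. The width is $\Pi^{O(r+1)}$.

For the bound in terms of $\chi$, keep the first layer of the three-layer network. On $\cE$ its outputs lie in the set where all $\theta_k\in[1/(2\kappa),2]$ and $\theta_k/\theta_0\in[1/(2\chi),2\chi]$. Write $1=\sum_v\zeta(\theta_0/v)$ on this set, where $\zeta$ is smooth and supported in $[\frac12,2]$, and $v$ ranges over $O(\log\kappa)$ powers of two. Wherever $\zeta(\theta_0/v)\ne0$, every $\theta_k$ lies in $[v/(4\chi),4\chi v]$. Replacing $\lambda_k=\log\theta_k$ by $\log(\theta_k/v)$ leaves $\Lambda_p-\Lambda_{p'}$ unchanged. By (ii), the function $\zeta(\theta_0/v)e^{\Lambda_p-\Lambda_{p'}}$ of $\theta$ thus has cost $\exp(O(\log m\log\chi))$. So one further layer, of width $\Pi^{O(\log\chi)}$, evaluates \eqref{eq:Phi}.

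{\bf One Hidden Layer.} Use the functions $\lambda_k(Z)$ of Lemma~\ref{lem:log}. On $\cE$ we have $|\Lambda_p-\Lambda_{p'}|=O(\log^2\Pi)$. We may therefore replace the exponential in \eqref{eq:Phi} by its Taylor polynomial of degree $O(\log^2\Pi)$, with any prescribed inverse polynomial error. The resulting function of $Z$ has cost at most
\[
\poly\cdot(CV_0\log m)^{O(\log^2\Pi)}\le\exp\big(O(\min\{r+1,\sqrt\kappa\}\log^4\Pi)\big).
\]
One application of Lemma~\ref{lem:barron} for each $h$ gives the network.

{\bf Error Bound.} In each case $|F_h|$ is bounded everywhere by the cost $V$ of the last layer. The bounds above give $\log V\le\Pi^C\log N$, with $C$ independent of the choice of $N$. The Kalman forecast is centered Gaussian with variance at most one. For $N$ a large enough power of $\Pi$, Lemma~\ref{lem:est} thus gives
\[
\|1_{\cE^c}(F_h-\Phi_h^*)\|_{L^2}\le(V+2)\Pr(\cE^c)^{1/4}\le\eps_0 .
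\]
Together with Proposition~\ref{prop:kolm}, this yields $\|F_h-\Phi_h^*\|_{L^2}\le3\eps_0$. Since $\Phi^*$ is a conditional expectation given information that includes $Z$,
\[
\MSE_\Theta(F)=\MSE^*_\Theta+\frac1H\sum_h\|F_h-\Phi_h^*\|_{L^2}^2\le\MSE^*_\Theta+\eps/\kappa .
\]
Finally, $\MSE^*_\Theta\ge\GM(f)\ge1/\kappa$, so $\cR_\Theta(F)\le1+\eps$.
\end{proof}

\end{document}
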